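# Tight Conditional Memory Bounds for Deterministic Safe Search in Games with Private Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe-1-KLSS (Liu et al., 2023) refines a strategy safely by solving a subgame with one root for each of the $K$ hands the opponent may hold. The same authors' OLSS-II removes the dependence on $K$ but gives up safety. We ask whether any safe method can do better than linear in $K$. We study games with a circuit description of size $n$ and public moves, in which only the opponent has a private hand and private draws can change it.

A deterministic solver can be exactly safe and nearly optimal with $K\,\mathrm{poly}(n)$ memory. Conversely, suppose that EXP is not contained in space $n^{O(\log n)}$. Consider deterministic solvers that are approximately safe, gain more than their safety tolerance whenever Safe-1-KLSS has a large margin, and run in time $2^{H\,\mathrm{polylog}(nK)}$ on games of depth $H$. None of them has memory $K^\alpha\mathrm{poly}(n)$ with $\alpha<1$. Under the same assumption and time limit, the same bound holds for deterministically finding quasi-polynomially many opponent strategies that make OLSS-II approximately safe, even on games where one strategy suffices. The proofs rest on a short game in which $K$ hands simulate nearly $K$ bits of memory.

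## 1. Introduction

Online search is a main ingredient of the strongest programs for imperfect information games, from poker (Moravčík et al., 2017; Brown & Sandholm, 2018) to Fog of War chess (Zhang & Sandholm, 2025). An agent starts from a *blueprint* strategy and refines it by solving a subgame. The refinement is *safe* if it does not increase exploitability.

These subgames have been shrinking. The first safe methods enumerate a common-knowledge closure (Burch et al., 2014; Moravčík et al., 2016). Building on Zhang & Sandholm (2021), Liu et al. (2023) showed that the order-1 closure is enough. Their Safe-1-KLSS has one root for each of the opponent's $K$ possible hands. They estimate $K\approx10^{11}$ in two-player Mahjong, and so they also introduced OLSS-II, which restricts the opponent to $N$ given strategies. Its subgame size does not depend on $K$, but it is unsafe in general. They left open how many strategies are needed and how to find a small set that performs well.

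One might hope for a safe method between the two, obtained by sampling hands, grouping them, or choosing the $N$ strategies carefully. We show that, for deterministic algorithms and under a complexity assumption, no such method lowers the exponent of $K$. We measure working memory, which applies to any algorithm whether or not it builds a subgame. The algorithm is given the complete rules, and the memory of any precomputation counts.

We first show that, in games with one private hand, private draws and public moves, memory linear in $K$ suffices for exact safety. We then construct such a game with $S^{1+1/g}$ hands, for any fixed $g$, that simulates a computation with memory $S$ and time $T$. Here we ignore factors polynomial in the input length and $\log T$. The game lasts only $\mathrm{polylog}(ST)$ moves.

A solver with memory $K^\alpha$ would therefore shrink the memory of every computation, including its own. Repeating this step puts EXP in quasi-polynomial space, provided the solver's time is polynomial in the game tree or somewhat larger. For solvers with arbitrary exponential running time, we prove unconditionally that the optimal memory exponent is either 0 or 1.

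Finally, we turn to OLSS-II. The value of its gadget game can be approximated in very little memory once the strategies are supplied. The whole lower bound therefore falls on the procedure that finds them. Table 1 summarizes the results.

| Task | Sufficient memory | Excluded for every $\alpha<1$ |
|---|---|---|
| Safe, nontrivial subgame solving | $K$ (Theorem 4.1) | $K^\alpha$ (Theorem 4.4) |
| Approximating the OLSS-II value, strategies supplied | $\mathrm{polylog}\,N$ (Lemma 5.1) | – |
| Finding strategies that make OLSS-II safe | $K$ on our hard games (Theorem 5.2) | $K^\alpha$ (Theorem 5.2) |

*Table 1: Memory in draw games (Definition 2.1), up to $\mathrm{poly}(n)$ factors. The last column assumes $\mathrm{EXP}\not\subseteq\mathrm{SPACE}(n^{O(\log n)})$, deterministic time $2^{H\,\mathrm{polylog}(nK)}$, and $N\le2^{\mathrm{polylog}(nK)}$.*

## 2. Notation

Games are two-player and zero-sum. The searching player is $P_1$, with payoff $u_1$, and the opponent is $P_2$.

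**Definition 2.1.** A *draw game* has a depth $H$ and a set of $K$ hands, where $K$ is a power of two. A state is a public record $p\in\{0,1\}^{\le H}$ together with a hand $w$. Initially $p$ is empty and $w$ is uniform. The record determines whether the game has ended and, if not, who acts. $P_1$ acts first.

- A player acts by appending a bit to $p$. The new hand is a function of $p$, $w$ and that bit.
- Chance tosses a fair coin. The appended bit and the new hand are functions of $p$, $w$ and the coin.
- A terminal state has payoff $u_1(p,w)\in[-1,1]$.

$P_2$ observes the entire history, and $P_1$ observes only $p$.

Chance can thus draw into the hand privately, draw publicly, or show part of the hand. The root information set $I$ of $P_1$ has an order-1 closure of size $|I^1|=K$. Later information sets may contain more histories, but never more than $K$ distinct hands. Since $P_1$ has no private information, the order-1 subgame at the root is the whole game. Lower bounds for draw games also hold for any class of games containing them.

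An *instance* gives the rules and a blueprint $\sigma_1$ as Boolean circuits, with payoffs and probabilities written in binary. Its size $n$ is the description length plus $H$. In particular, $\log K\le n$.

Let $G^{\sigma_1}(w)$ be the payoff of $\sigma_1$ against a best response when the initial hand is $w$. Then
$$\mathrm{val}(\sigma_1):=\min_{\sigma_2}u_1(\sigma_1,\sigma_2)=\frac1K\sum_wG^{\sigma_1}(w).$$
The exploitability is $e(\sigma_1)=\max_{x}\mathrm{val}(x)-\mathrm{val}(\sigma_1)$. A strategy $\sigma_1'$ is *$\epsilon$-safe* if $e(\sigma_1')\le e(\sigma_1)+\epsilon$.

All algorithms are deterministic multitape Turing machines. A *solver* receives an instance and a record at which $P_1$ acts, and prints a rational action probability with $\mathrm{poly}(n)$ bits. Its answers define the refined strategy $\sigma_1'$.

An algorithm on instances is *exponential-time* if it runs in time $2^{\mathrm{poly}(n)}$. It is *tree-bounded* if it runs in time $2^{H\,\mathrm{polylog}(nK)}$. The game tree has $O(K2^H)$ nodes, so any running time polynomial in $n$ and the tree size is tree-bounded.

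**General computation.** Fix a universal one-tape machine $U$ that simulates each multitape machine with constant-factor space overhead and quadratic time overhead. An instance of RUN is a triple $(z,\tau,s)$ with $\tau,s\ge2$, such that $U$ on input $z$ halts within $2^\tau$ steps and $2^s$ cells, input included. The task is to decide whether $U$ accepts. Write $\nu=|z|+\tau+s$.

Let $\omega\le1$ be the infimum of the $\alpha\ge0$ for which RUN can be decided simultaneously in time $2^{\mathrm{poly}(\nu)}$ and memory $2^{\alpha s}\mathrm{poly}(\nu)$. We use two unproved hypotheses, in which $\mathrm E=\mathrm{TIME}(2^{O(n)})$.

- **(H1)** $\mathrm{EXP}\not\subseteq\mathrm{SPACE}(n^{O(\log n)})$.
- **(H2)** $\mathrm E\not\subseteq\mathrm{SPACE}(2^{\beta n})$ for some $\beta>0$.

H1 is a quasi-polynomial version of $\mathrm{PSPACE}\ne\mathrm{EXP}$, and H2 implies H1. H2 also implies $\omega>0$, because a language in E reduces to RUN with $\tau,s=O(n)$. The recent simulations of time $T$ in space about $T^{1/2}$ (Williams, 2025), and $T^{2/5}$ for one tape (OpenAI, 2026), contradict neither hypothesis.

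## 3. Previous Subgame Solving and Lower Bounds

### 3.1. Knowledge-Limited and Opponent-Limited Solving

In a draw game, the Safe-1-KLSS margin (Liu et al., 2023, Eq. 7) at hand $w$ simplifies to $G^{\sigma_1'}(w)-G^{\sigma_1}(w)$. Safe-1-KLSS therefore attains
$$M^*=\max_{\sigma_1'}\min_w\big(G^{\sigma_1'}(w)-G^{\sigma_1}(w)\big)\ge0$$
and reduces exploitability by at least $M^*$.

Returning the blueprint is always safe, so a lower bound must ask for some improvement. We ask for it only when Safe-1-KLSS achieves a large one.

**Definition 3.1.** For constants $0\le\epsilon<\gamma<1$, a solver is *$(\epsilon,\gamma)$-effective* if its output is always $\epsilon$-safe, and $e(\sigma_1')\le e(\sigma_1)-\gamma$ whenever $M^*\ge(1+\gamma)/2$.

Exact Safe-1-KLSS meets both conditions with $\epsilon=0$ and every $\gamma<1$.

Given strategies $\sigma_2^1,\dots,\sigma_2^N$, the OLSS-II margin (Liu et al., 2023, Eq. 11) simplifies to $u_1(\sigma_1',\sigma_2^i)-\mathrm{val}(\sigma_1)$. Its optimal solutions are the strategies attaining
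$$W=\max_{\sigma_1'}\min_{i\le N}u_1(\sigma_1',\sigma_2^i).\tag{1}$$

### 3.2. Lower Bounds for Games with Hidden Information

Feige & Kilian (1997) proved that approximating the value of a succinct game of polynomial length is EXP-hard. Their referee keeps secrets from both players and performs a binary search over algebraically encoded configurations. We use the same binary search. However, an EXP-hardness statement allows $\log K$ to grow polynomially under the reduction. By itself it does not exclude even memory $K^{0.01}$.

In another line of work, one player secretly watches a tape cell while the other recites a computation (Reif, 1984; Chatterjee et al., 2007). There the number of hidden states is about the number of cells, as we need. But the play lasts as long as the computation, and watching a random cell catches a single lie with probability only about $1/K$.

We need nearly linearly many hands, a short game and a constant payoff gap at once. Our ingredients are the sum-check protocol (Lund et al., 1992), the layer reduction of Goldwasser et al. (2015), and the use of one secret evaluation of a polynomial to check later claims about it (Cormode et al., 2011). The main additional step lets a player who knows the secret point replace the stored evaluation verifiably, without revealing the point or holding a second one.

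## 4. The Memory of Safe Knowledge-Limited Subgame Solving

In this section, we first give the upper bound. We then show that a subgame with $K$ hands can hold a computation with nearly $K$ bits of memory, and derive the matching lower bound.

### 4.1. Linear Memory Is Enough

**Theorem 4.1.** *For every fixed $\eta>0$, there is a tree-bounded solver for draw games with memory $K\,\mathrm{poly}(n)$ whose output satisfies $e(\sigma_1')\le\min\{e(\sigma_1),\eta\}$. It is $(0,\gamma)$-effective if $\eta\le(1-\gamma)/2$.*

The solver applies the decomposition idea of CFR-D (Burch et al., 2014) recursively. It stores a few vectors indexed by hands at each level. The proof is in Appendix A.1.

### 4.2. Hands as Memory

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and an integer $g\ge1$. A RUN instance can be mapped in time $\mathrm{poly}(\nu)$ to a draw game with*
$$K\le2^{(1+1/g)s}\,\mathrm{poly}(\nu),\qquad H\le\tau\,(s\log\nu)^{O(1)}.$$
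*The first move of $P_1$ is either Fold, with payoff 0, or Play. Moreover:*

1. *If $U$ accepts, $P_1$ has a strategy $x$ with $G^x(w)\ge1-\delta$ for every hand $w$.*
2. *If $U$ rejects, $P_2$ has a strategy against which every strategy that chooses Play earns at most $-(1-\delta)$.*

The game is described in Section 6 and analyzed in Appendix A.2. We always pair it with the blueprint that folds. All blueprint values and internal gifts at the root are then zero, so the difficulty does not come from computing gifts.

### 4.3. Sublinear Memory Is Not Enough

Because the exponent $1+1/g$ can be made arbitrarily close to 1, any polynomial saving by a solver gives a polynomial saving for RUN. Such a saving can be applied to its own computation. Amplification arguments in this spirit are known in complexity theory (e.g., Lipton & Williams, 2013).

**Lemma 4.3.** *Suppose an algorithm decides RUN with memory $2^{\alpha s}\mathrm{poly}(\nu)$ for some $\alpha<1$.*

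1. *If its time is $2^{\mathrm{poly}(\nu)}$, then $\omega=0$.*
2. *If its time is $2^{\tau(s\log\nu)^{O(1)}}$, then H1 is false.*

**Theorem 4.4.** *Fix $0\le\epsilon<\gamma<1$, and consider deterministic $(\epsilon,\gamma)$-effective solvers for draw games.*

1. *Under H1, no tree-bounded solver has memory $K^\alpha\mathrm{poly}(n)$ with $\alpha<1$.*
2. *The infimum of the $\alpha\ge0$ for which an exponential-time solver has memory $K^\alpha\mathrm{poly}(n)$ equals $\omega$, and $\omega\in\{0,1\}$. Under H2, it is 1.*
3. *Unconditionally, no solver runs in time $K^\alpha\mathrm{poly}(n)$ with $\alpha<1$.*

The proofs are in Appendices A.3 and A.4. Under H1, part 1 and Theorem 4.1 together determine the memory exponent. Part 2 explains why a hypothesis appears: saving memory in safe search is equivalent to saving it in arbitrary computations.

## 5. The Memory of Opponent-Limited Subgame Solving

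In this section, we separate the cost of using opponent strategies from the cost of finding them.

A *generator* receives an instance and prints a number $N$. Given also $i\le N$ and a history at which $P_2$ acts, it prints the action probability of $\sigma_2^i$ with $\mathrm{poly}(n)$ binary digits. The strategies may depend on the game and blueprint in any way, and they need not be stored.

A generator is *$\epsilon$-adequate* if, on every instance, at least one optimal solution of (1) is $\epsilon$-safe. This grants OLSS-II the most favorable tie-breaking.

### 5.1. Using the Strategies

**Lemma 5.1.** *Given a generator as a subroutine, $W$ can be approximated to any fixed additive accuracy with $\mathrm{poly}(n,\log N)$ additional memory. The number of steps and subroutine calls is $2^{O((H+\log(nKN))\log(2N))}$.*

The proof, in Appendix A.5, runs multiplicative weights against best responses (Freund & Schapire, 1999) and recomputes earlier iterates when they are needed. Gutoski & Wu (2013) use multiplicative weights in a similar way to obtain polynomial-space algorithms for other games.

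### 5.2. Finding the Strategies

**Theorem 5.2.** *Fix $\epsilon,\alpha\in[0,1)$. In either of the following cases, no deterministic $\epsilon$-adequate generator for draw games has memory $K^\alpha\mathrm{poly}(n)$:*

1. *H1 holds, the generator is tree-bounded, and $N\le2^{\mathrm{polylog}(nK)}$.*
2. *H2 holds, the generator is exponential-time, and $N\le2^{\mathrm{poly}(n)}$.*

*This remains true if adequacy is required only on the games of Theorem 4.2. On those games, there is a tree-bounded 0-adequate generator with $N=1$ and memory $K\,\mathrm{poly}(n)$.*

The proof is in Appendix A.6. The two questions of Liu et al. (2023) thus have very different answers on these games. One strategy is enough. Yet finding even a much larger adequate set takes essentially as much memory as solving the order-1 subgame.

## 6. The Hard Game

We now construct the game of Theorem 4.2.

**Parameters.** Let $\Gamma$ be the constant-size set of cell contents of $U$. A cell holds a tape symbol, together with the machine state if the head is there. Put
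$$\ell=\lceil\log_2(4s/\delta)\rceil,\qquad k=g\ell,\qquad m=\lceil s/k\rceil,\qquad d=mk.$$
Let $\mathbb F$ be the smallest field of characteristic two with
$$|\mathbb F|\ge\max\{2^{k+\ell},\ 4d(\tau+3|\Gamma|+8)/\delta\}.\tag{2}$$
Let $Q$ consist of the first $2^{k+\ell}$ elements of $\mathbb F$. Identify $\Gamma$ with a subset of $\mathbb F$, with the blank equal to 0.

**Configurations.** Regard the tape as a cycle of $2^d\ge2^s$ cells, and let $C_t:\{0,1\}^d\to\mathbb F$ be the configuration at time $t$. We may assume that $U$ never moves left of cell 0. We may also assume that it finishes there, leaving one of two fixed contents, acc or rej, and then stays unchanged. The multilinear extension of $C_t$ is
$$\tilde C_t(q)=\sum_{i\in\{0,1\}^d}\mathrm{eq}(q,i)\,C_t(i),\qquad \mathrm{eq}(q,i)=\prod_j\big(q_ji_j+(1-q_j)(1-i_j)\big).$$

**The hand.** A hand consists of $r=(r_1,\dots,r_m)\in Q^m$ and four registers $c,c',y,\lambda\in\mathbb F$. The vector $r$ never changes. It determines a secret point
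$$\rho=(\psi(r_1),\dots,\psi(r_m))\in\mathbb F^d,\qquad\psi(X)=(X,X^2,X^4,\dots,X^{2^{k-1}}).$$
Although $\rho$ has $d$ field coordinates, it is described by only $(1+1/g)d$ bits.

To *write* a register, chance privately replaces its content with a uniform field element. Then $P_2$ publicly announces an element, which is added to the register. In this way $P_2$ can set the register to any value while making a uniformly distributed announcement.

**Rules.** If $P_1$ chooses Play, the rules set $c:=\tilde C_0(\rho)$. The record maintains an interval $[a,b]$, initially $[0,2^\tau]$. It also maintains a claim "$\tilde C_b(q)=v$", initially with $q=0^d$ and $v=\mathrm{rej}$.

**Phase 1.** Repeat the following $\tau$ times, with $t=(a+b)/2$.

1. $P_2$ writes $c'$, and the rules set $y:=c'$.
2. For $j=1,\dots,d$: $P_2$ writes $\lambda$, then chance publicly draws a uniform $q_j'\in\mathbb F$, and the rules set $y:=y+\lambda(q_j'-\rho_j)$.
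3. The register $y$ is shown. Call its value $v'$.
4. $P_1$ either *agrees*, which sets $(a,c):=(t,c')$, or *disputes*, which sets $(b,q,v):=(t,q',v')$.

**Phase 2.** Now $b=a+1$. $P_1$ names a value $v^*$, and the rules check that $v^*\ne v$. Using the public protocol of Lemma A.1, $P_1$ reduces the claim $\tilde C_b(q)=v^*$ to a claim $\tilde C_a(\xi)=v_0$. Split $\xi$ into blocks $\xi^1,\dots,\xi^m\in\mathbb F^k$.

**Phase 3.** For $j=1,\dots,m$, $P_1$ announces a multilinear polynomial $f_j$ in $k$ variables, and the rules check that $f_j(\xi^j)=v_{j-1}$. Then $r_j$ is shown, and $v_j:=f_j(\psi(r_j))$.

$P_1$ receives $+1$ if all checks pass and $v_m=c$, and $-1$ otherwise.

The register $c$ is meant to hold a fingerprint $\tilde C_a(\rho)$ of the last agreed configuration. Step 2 moves a proposed fingerprint from the secret point to a public one. It does so one coordinate at a time, as in the linearization step of Shen (1992). An error almost certainly survives this walk and becomes visible to $P_1$, while a correct fingerprint reveals nothing about $r$. One secret point therefore serves for the entire game.

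## 7. Conclusions and Future Work

For deterministic tree-bounded solvers in draw games, and assuming H1, the linear dependence of Safe-1-KLSS on the number of hands is optimal in the exponent as a memory bound. Opponent limiting removes this cost from the gadget game. If safety is required, the cost returns in the search for the opponent strategies.

Our games are artificial, and the bounds say nothing about Mahjong itself. Two questions remain. First, our construction uses private draws throughout the game. Is the exponent still 1 when the hand is dealt only once, as in hold'em? Second, Lemma 4.3 feeds a deterministic solver its own computation. Does the same bound hold for randomized solvers under H1 alone?

## A. Proofs

### A.1. Proof for Theorem 4.1

*Proof.* For a strategy $x$ of $P_1$ below a record $p$, let $G_p^x(w)$ be its payoff against a best response from state $(p,w)$. This is a minimum of linear functions of the realization plan of $x$, so it is concave under mixing strategies. For $\mu\in\mathbb R_{\ge0}^K$, put $V_p(\mu)=\max_x\langle\mu,G_p^x\rangle$.

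At a nonterminal record $p$, define matrices $A_0$ and $A_1$. If chance acts, $A_b(w,w')$ is the probability that bit $b$ is appended and $w$ becomes $w'$. If a player acts, it is the indicator that choosing $b$ turns $w$ into $w'$. Entries are computed from the rules when needed.

Let $\theta\le1$ be the largest power of two with $4\theta H\le\eta$, and let $T=\theta^{-2}$. We define a procedure $\mathrm{Solve}(p,\mu)$. It returns $\phi\in[-1,1]^K$ and implicitly determines a strategy $x$ such that
$$\phi\le G_p^x\ \text{coordinatewise},\qquad\langle\mu,\phi\rangle\ge V_p(\mu)-4\theta(H-|p|)\|\mu\|_1.\tag{3}$$
We verify (3) by backward induction.

*Terminal record.* Return $u_1(p,\cdot)$.

*Chance acts.* Return $\sum_bA_b\,\mathrm{Solve}(pb,\mu A_b)$. Here $V_p(\mu)=\sum_bV_{pb}(\mu A_b)$ and $\sum_b\|\mu A_b\|_1=\|\mu\|_1$, which gives (3).

*$P_1$ acts.* Compute $A_b\,\mathrm{Solve}(pb,\mu A_b)$ for both bits. Return the vector with the larger inner product with $\mu$, and let $x$ choose that bit. Here $V_p(\mu)=\max_bV_{pb}(\mu A_b)$, which gives (3).

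*$P_2$ acts.* Start from the zero vector $y_1\in[0,1]^K$. For $j=1,\dots,T$, compute the following, with coordinatewise products in the first two formulas:
$$\mu_{j,1}=\mu\,y_j,\qquad\mu_{j,0}=\mu\,(1-y_j),\qquad\phi_{j,b}=A_b\,\mathrm{Solve}(pb,\mu_{j,b}A_b).$$
Round $\phi_{j,1}-\phi_{j,0}$ toward zero to multiples of $\theta$, and call the result $\Delta_j$. Let $y_{j+1}$ be $y_j-\theta\Delta_j$ clipped to $[0,1]$. Finally, return
$$\phi(w)=\min_b\frac1T\sum_j\phi_{j,b}(w).$$
Below $pb$, let $x$ be the uniform mixture of the $T$ strategies obtained there. Concavity gives $\phi\le G_p^x$.

Each coordinate runs projected gradient descent on $[0,1]$ with step $\theta$ and gradients bounded by 2. Its regret is at most $1/(2\theta)+2\theta T$ (Zinkevich, 2003), and rounding adds at most $\theta T$. The average regret is thus at most $4\theta$. By this bound and the induction hypothesis,
$$\langle\mu,\phi\rangle\ge\frac1T\sum_{j,b}\langle\mu_{j,b},\phi_{j,b}\rangle-4\theta\|\mu\|_1\ge\frac1T\sum_{j,b}V_{pb}(\mu_{j,b}A_b)-4\theta(H-|p|)\|\mu\|_1.$$
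For each $j$, we have $\sum_bV_{pb}(\mu_{j,b}A_b)\ge V_p(\mu)$, since fixing the opponent's next move to $y_j$ cannot hurt $P_1$. This proves (3).

At the root, take $\mu$ uniform. Then $\mathrm{val}(x)\ge\langle\mu,\phi\rangle\ge\max_{x'}\mathrm{val}(x')-\eta$. Compute $\mathrm{val}(\sigma_1)$ exactly by depth-first search. Use $x$ if $\langle\mu,\phi\rangle>\mathrm{val}(\sigma_1)$, and the blueprint otherwise. Either way, $e(\sigma_1')\le\min\{e(\sigma_1),\eta\}$. Effectiveness follows from $e(\sigma_1)\ge M^*$.

To answer a query at a record $p^*$, each call at a prefix of $p^*$ also returns the realization probabilities of $p^*$ and $p^*1$ under its strategy. These are averaged at $P_2$ records, copied at chance records, and copied or set to zero at $P_1$ records. Their ratio at the root is the required action probability, which is arbitrary if the denominator is zero. The rest of the computation does not depend on $p^*$, so the answers describe one strategy.

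All stored numbers are dyadic with $O(n+H\log(2/\theta))$ bits, and the stack holds $O(H)$ vectors. The memory is therefore $K\,\mathrm{poly}(n)$. The time is $(2T)^{H+1}\mathrm{poly}(n,K)$ with $T=O(H^2)$, which is tree-bounded. ∎

### A.2. Proof for Theorem 4.2

We use the sum-check protocol (Lund et al., 1992) in the following form. Let $F$ be a polynomial over $\mathbb F$ in $L$ variables, of degree at most $D$ in each. A prover claims a value for $\sum_{x\in\{0,1\}^L}F(x)$. In each of $L$ rounds, it sends a univariate polynomial of degree at most $D$ and receives a public random field element. The verifier makes polynomial-time checks without evaluating $F$, and ends with a point $\zeta$ and a claimed value of $F(\zeta)$.

For a true claim, the honest prover passes all checks and the final claim is true. For a false claim, any prover achieves both with probability at most $LD/|\mathbb F|$.

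**Lemma A.1.** *There is a public-coin protocol, exchanging $O(d)$ field elements and using $\mathrm{poly}(\nu)$-time checks, that reduces a claim $\tilde C_{a+1}(q)=v^*$ to a claim $\tilde C_a(\xi)=v_0$. If the first claim is true, the honest prover passes all checks and the second claim is true. If it is false, any prover achieves both with probability at most $d(3|\Gamma|+8)/|\mathbb F|$.*

*Proof.* The next content of a cell is a function of that cell and its two neighbors. Interpolate this function by a polynomial $\Pi$ of degree less than $|\Gamma|$ in each of its three variables. The multilinear polynomial
$$\mathrm{nx}(x,y)=\prod_{j}x_j(1-y_j)+\sum_{i=1}^d(1-x_i)y_i\prod_{j<i}x_j(1-y_j)\prod_{j>i}\mathrm{eq}(x_j,y_j)$$
is the indicator of $y=x+1\bmod2^d$ on Boolean inputs. Hence
$$\tilde C_{a+1}(q)=\sum_{x^1,x^2,x^3\in\{0,1\}^d}\mathrm{eq}(q,x^2)\,\mathrm{nx}(x^1,x^2)\,\mathrm{nx}(x^2,x^3)\,\Pi\big(\tilde C_a(x^1),\tilde C_a(x^2),\tilde C_a(x^3)\big).$$
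Apply sum-check with $L=3d$ and $D=|\Gamma|+2$. It ends with a claimed value of the summand at a point $(\zeta^1,\zeta^2,\zeta^3)$.

Fix distinct $t_1,t_2,t_3\in\mathbb F$, and let $\chi:\mathbb F\to\mathbb F^d$ be the curve of degree at most two with $\chi(t_i)=\zeta^i$. The prover sends a univariate polynomial $h$ of degree at most $2d$. The honest choice is $\tilde C_a\circ\chi$. The verifier checks the claimed summand with $h(t_i)$ in place of $\tilde C_a(\zeta^i)$. It then draws a uniform $t_0\in\mathbb F$ and sets $\xi=\chi(t_0)$ and $v_0=h(t_0)$.

Completeness is immediate. If the claimed summand is wrong and this check passes, then $h\ne\tilde C_a\circ\chi$. The two polynomials then agree at $t_0$ with probability at most $2d/|\mathbb F|$. Adding the sum-check error $3d(|\Gamma|+2)/|\mathbb F|$ proves the lemma. ∎

*Proof of Theorem 4.2.*

**Size.** For fixed $g$ and $\delta$, we have $2^k=\mathrm{poly}(s)$, $s\le d<s+k$ and $|\mathbb F|=\mathrm{poly}(\nu)$. Therefore
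$$K=|Q|^m|\mathbb F|^4=2^{(1+1/g)d}|\mathbb F|^4\le2^{(1+1/g)s}|\mathbb F|^5.$$
The three phases draw, announce or show $O(\tau d+m2^k)$ field elements, one bit at a time. A private draw appends dummy zeros to the record. Hence $H\le\tau(s\log\nu)^{O(1)}$.

Every variable other than $r$ and the four registers is a polynomial-time function of the record and $r$, so it takes no room in the hand. Only $|z|+O(1)$ cells of $C_0$ are nonzero, so $\tilde C_0(\rho)$ is computable in polynomial time. The circuits for the rules can thus be built in time $\mathrm{poly}(\nu)$.

**$U$ accepts.** Let $P_1$ play *truthfully*. It chooses Play, agrees exactly when $v'=\tilde C_t(q')$, and names $v^*=\tilde C_b(q)$. It follows Lemma A.1 honestly, and in Phase 3 it announces
$$f_j^*=\tilde C_a\big(\psi(r_1),\dots,\psi(r_{j-1}),\ \cdot\ ,\xi^{j+1},\dots,\xi^m\big).\tag{4}$$
All these choices depend only on the record. The public claim starts false, and each dispute replaces it with another false claim. So $v^*\ne v$.

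Fix any initial hand and any strategy of $P_2$. Call a round of Phase 1 *bad* if $c'\ne\tilde C_t(\rho)$ but $v'=\tilde C_t(q')$. Let $y_j$ be the content of $y$ after $j$ steps of the walk, and put
$$\Delta_j=y_j-\tilde C_t(q_1',\dots,q_j',\rho_{j+1},\dots,\rho_d).$$
Let $\lambda_j^*$ be the slope of the affine function $X\mapsto\tilde C_t(q'_{<j},X,\rho_{>j})$, and let $\lambda_j$ be the value that $P_2$ writes. Then
$$\Delta_j=\Delta_{j-1}+(\lambda_j-\lambda_j^*)(q_j'-\rho_j).\tag{5}$$
Everything on the right except $q_j'$ is fixed before $q_j'$ is drawn. If $\Delta_{j-1}\ne0$, at most one value of $q_j'$ gives $\Delta_j=0$. A round is thus bad with probability at most $d/|\mathbb F|$. By (2), some round is bad with probability at most $\delta/4$.

If no round is bad, then $c=\tilde C_a(\rho)$ throughout. All checks pass and $v_m=\tilde C_a(\rho)=c$, so $P_1$ wins. Its expected payoff is at least $1-\delta$.

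**$U$ rejects.** Let $P_2$ play *honestly*, always writing $c'=\tilde C_t(\rho)$ and $\lambda_j=\lambda_j^*$. By (5), $v'=\tilde C_t(q')$ in every round. Whatever $P_1$ does, the public claim stays true and $c=\tilde C_a(\rho)$.

The record up to the end of Phase 2 is independent of $r$. This follows by induction over its entries:

- Each announcement of $P_2$ is masked by a fresh uniform draw, so it is uniform given $r$ and the earlier record.
- Public draws are fresh.
- Each shown value $v'$ is a function of the earlier record.
- The moves of $P_1$ depend only on the record and its own randomness.

It follows that, when $f_j$ is announced, $r_j$ is still uniform on $Q$ given the record.

If the check $v^*\ne v$ passes, the claim made by $P_1$ is false. By Lemma A.1 and (2), except with probability $\delta/4$, either a check fails in Phase 2 or $v_0\ne\tilde C_a(\xi)=f_1^*(\xi^1)$.

Suppose that $v_{j-1}\ne f_j^*(\xi^j)$ and the check on $f_j$ passes. Then $f_j-f_j^*$ is a nonzero multilinear polynomial determined by the record. Substituting $\psi(X)$ sends distinct multilinear monomials to distinct powers of $X$ below $2^k$. So $(f_j-f_j^*)\circ\psi$ is nonzero and has fewer than $2^k$ roots. Except with probability $2^k/|Q|=2^{-\ell}$, we get $v_j\ne f_j^*(\psi(r_j))$.

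By (4), the right side equals $f_{j+1}^*(\xi^{j+1})$ for $j<m$, and it equals $c$ for $j=m$. Thus $P_1$ wins with probability at most $\delta/4+m2^{-\ell}\le\delta/2$. Its expected payoff is at most $-(1-\delta)$. ∎

### A.3. Proof for Lemma 4.3

*Proof.* We may take $\alpha$ rational and positive, and we round logarithms up. Let $\mathcal A$ be the assumed algorithm. Given $(z,\tau,s)$, let $z'$ be the input on which $U$ simulates $\mathcal A(z,\tau,s)$, with $\tau$ and $s$ written in binary. Then $|z'|\le|z|+O(\log\nu)$.

For a large enough constant $c$, the triple $(z',\tau',s')$ is a valid RUN instance with the same answer, where
$$s'=\lceil\alpha s\rceil+c\log\nu,\qquad\tau'=\begin{cases}\nu^c&\text{in part 1,}\\ \tau(s\log\nu)^c&\text{in part 2.}\end{cases}$$
Forming this triple does not require running $\mathcal A$. Iterate the map, and let $s_j,\tau_j,\nu_j$ be the parameters after $j$ steps.

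*Part 1.* For fixed $j$, we have $\nu_j=\mathrm{poly}(\nu_0)$ and $s_j\le\alpha^js_0+O(\log\nu_0)$. Running $U$ directly on the $j$-th instance takes time $2^{\mathrm{poly}(\nu_0)}$ and memory $2^{\alpha^js_0}\mathrm{poly}(\nu_0)$. Hence $\omega\le\alpha^j$ for every $j$.

*Part 2.* There is a constant $c'$ with $\nu_{j+1}\le\nu_j(s_j\log\nu_j)^{c'}$. Let $J=O(\log\nu_0)$ be the least integer with $\alpha^J\nu_0\le1$. We claim that, for sufficiently large $\nu_0$ and all $j\le J$,
$$s_j\le\nu_0\qquad\text{and}\qquad\nu_j\le\nu_0^{1+2c'j}.$$
Both hold for $j=0$. If they hold for $j$, then $\log\nu_j=O(\log^2\nu_0)\le\nu_0$. This gives $\nu_{j+1}\le\nu_j\nu_0^{2c'}$ and
$$s_{j+1}\le\alpha s_j+O(\log^2\nu_0)\le\nu_0,$$
which proves the claim. Unrolling the last recurrence gives $s_J=O(\log^2\nu_0)$.

Running $U$ on the $J$-th instance therefore decides RUN in space $\nu_0^{O(\log\nu_0)}$. Every language in EXP reduces to RUN with $\nu_0$ polynomial in the input length, so H1 is false. ∎

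### A.4. Proof for Theorem 4.4

*Proof.* Choose $0<\delta\le(1-\gamma)/2$ with $\epsilon/(1-\delta)<\gamma$. Run an effective solver at the root of the game of Theorem 4.2 with the folding blueprint, for which $G^{\sigma_1}\equiv0$. Let $\pi$ be the probability it assigns to Play.

- If $U$ accepts, then $M^*\ge1-\delta\ge(1+\gamma)/2$. Hence $\pi\ge\mathrm{val}(\sigma_1')\ge\gamma$.
- If $U$ rejects, then $-\epsilon\le\mathrm{val}(\sigma_1')\le-\pi(1-\delta)$. Hence $\pi\le\epsilon/(1-\delta)<\gamma$.

One call to the solver thus decides RUN. A memory or time bound of $K^\alpha\mathrm{poly}(n)$ becomes $2^{\alpha(1+1/g)s}\mathrm{poly}(\nu)$. When $\alpha<1$, we choose $g$ so that $\alpha':=\alpha(1+1/g)<1$.

*Part 1.* We have $\log(nK)=O(s+\log\nu)$ and $H\le\tau(s\log\nu)^{O(1)}$. A tree-bounded solver therefore takes time $2^{\tau(s\log\nu)^{O(1)}}$. Lemma 4.3(2) then contradicts H1.

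*Part 2.* Let $\omega'$ be the infimum for solvers. Letting $g$ grow in the reduction gives $\omega\le\omega'$.

Conversely, take the solver of Theorem 4.1 with $\eta=(1-\gamma)/2$, and pad its output to a fixed polynomial length. Each output bit is the answer to a RUN instance with $\nu=\mathrm{poly}(n)$ and $s=\log K+O(\log n)$. An algorithm for RUN with exponent $\alpha$ thus gives an effective exponential-time solver with memory $K^\alpha\mathrm{poly}(n)$. Hence $\omega'\le\omega$.

Lemma 4.3(1) shows that $\omega<1$ implies $\omega=0$, and H2 excludes $\omega=0$.

*Part 3.* A language decidable in time $2^j$ on inputs of length $j$ reduces to RUN with $s=j+O(1)$ and $\tau=O(j)$. The solver would decide it in time $2^{\alpha'j}\mathrm{poly}(j)$. This contradicts the time hierarchy theorem. ∎

### A.5. Proof for Lemma 5.1

*Proof.* Fix a power of two $\eta\le1/2$, and an integer $T=O(\log(2N))$ with $T\ge\eta^{-2}\ln(2N)$. For $j=1,\dots,T$, define:

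- weights $w_j(i)=\prod_{j'<j}(1-\eta L_{j'}(i))$, with normalization $\bar w_j$;
- a pure best response $x_j$ to the mixture $\bar w_j$ of the $N$ strategies, found by backward induction with ties broken toward bit 0;
- the loss $L_j(i)$, equal to $u_1(x_j,\sigma_2^i)$ rounded down to a multiple of $\eta$.

For losses in $[-1,1]$, the multiplicative weights bound (Arora et al., 2012, Theorem 2.1) gives
$$\sum_j\langle\bar w_j,L_j\rangle\le\min_i\sum_jL_j(i)+\eta T+\frac{\ln N}\eta.$$
Each term on the left is at least $W-\eta$. So $W':=\min_i\frac1T\sum_jL_j(i)$ is at least $W-3\eta$. Also $W'\le W$, because the uniform mixture of the $x_j$ is a strategy of $P_1$.

We store none of the vectors $w_j$, $x_j$ or $L_j$. To evaluate $L_j(i)$, enumerate the at most $K2^H$ terminal histories and compute each required move of $x_j$. To compute such a move, perform backward induction depth-first over public records. The value assigned to a terminal record is
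$$\sum_{i'}w_j(i')\sum_h\pi_{-1}^{\sigma_2^{i'}}(h)\,u_1(h).$$
Here $h$ ranges over the histories with that record, and $\pi_{-1}$ is the product of the probabilities of chance and $P_2$. This sum is computed by enumeration, using calls to the generator and recursive evaluations of $L_{j'}(i')$ for $j'<j$.

The recursion has depth at most $T$. Each level holds $\mathrm{poly}(n,\log N)$ bits with exact dyadic arithmetic, and it makes $2^{O(H+\log(nKN))}$ steps and calls. Only one generator call is active at a time. Both bounds follow. ∎

### A.6. Proof for Theorem 5.2

*Proof.* Choose $\delta$ with $\epsilon/(1-\delta)<1-\delta$, and $g$ with $\alpha':=\alpha(1+1/g)<1$. Apply an $\epsilon$-adequate generator to the game of Theorem 4.2 with the folding blueprint.

If $U$ accepts, then $W\ge1-\delta$ for any set of opponent strategies. If $U$ rejects, take an $\epsilon$-safe optimal solution of (1). As in Appendix A.4, it chooses Play with probability $\pi\le\epsilon/(1-\delta)$. It earns at most $\pi$ against any strategy, so $W\le\epsilon/(1-\delta)$.

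Lemma 5.1 distinguishes these two cases. A generator with memory $K^\alpha\mathrm{poly}(n)$ therefore decides RUN with memory $2^{\alpha's}\mathrm{poly}(\nu)$, since $\log N\le\mathrm{poly}(n)$ in both cases of the theorem.

In case 1, the total time is $2^{H\,\mathrm{polylog}(nK)}\le2^{\tau(s\log\nu)^{O(1)}}$, and Lemma 4.3(2) contradicts H1. In case 2, the total time is $2^{\mathrm{poly}(\nu)}$, and Lemma 4.3(1) gives $\omega=0$, contradicting H2.

For the last assertion, include $(z,\tau,s)$ in the description of the game, and let the generator output only the honest strategy of Appendix A.2. Its moves are computed by running $U$ to the required time and evaluating a multilinear extension. This takes memory $O(2^s)+\mathrm{poly}(n)\le K\,\mathrm{poly}(n)$. It takes time $2^{O(\tau+d)}\mathrm{poly}(n)$, which is tree-bounded because $H\ge\tau d$.

If $U$ rejects, folding is optimal against the honest strategy, and it is exactly safe. If $U$ accepts, the honest strategy produces no bad round, so truthful play earns 1 against it and is optimal. Truthful play also guarantees $1-\delta\ge0=\mathrm{val}(\sigma_1)$, so it is exactly safe. The generator is therefore 0-adequate on these games. ∎
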